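\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\medskip\par}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CECE}{\mathrm{CECE}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

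\begin{document}

\title{On the Role of Clean Labels in Model Confidence:\\ Calibration under Heterogeneous Noise Is as Hard as Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Label noise tends to make a classifier under-confident, scarce data tends to make it over-confident, and the usual remedy for both is a clean validation set. We determine when this set can be dispensed with. For every class of labeling rules and every compact family of noise transition matrices, we find the exact limit of the minimax calibration error attainable from noisy labels. It is governed by a joint shattering dimension. If each class has its own unknown noise rate, deterministic labels admit calibration exactly when they are PAC learnable. If all classes share one unknown rate, it is necessary and sufficient to learn to rule out a single label. Both equivalences also hold for polynomial-time algorithms, the second for a fixed number of classes. In particular, under class-wise noise, any method whose confidence is merely right on average can be converted into an accurate learner. Finally, for one-hidden-layer ReLU networks with $W$ weights and $n$ samples, the minimax calibration error is of order $\min(1,W/n)$ up to a logarithm. Every method is either over-confident on clean data or under-confident on noisy data by this amount.
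\end{abstract}

\section{Introduction}

A classifier that is often wrong can still be used safely if it reports how often it is wrong. This is the appeal of calibration: it is much cheaper than accuracy. With $n$ clean validation labels, any $K$-class model can be calibrated on each predicted class to an average error of $O(\sqrt{K/n})$, however hard the prediction problem is.

Zhao, Chen and Oymak \cite{zco} studied how the quality of the training data affects confidence. They found that label noise produces under-confidence, that small samples produce over-confidence, and that both effects appear class by class when the data quality is heterogeneous. They argued that a model should recognize such defects and account for them in its probabilities. Their remedy, class-wise temperature scaling, is fitted on a validation set with uncorrupted labels. Often, however, the validation labels come from the same annotators as the training labels, and the noise rates are unknown.

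The two defects then become hard to tell apart. A prediction may disagree with a validation label because the label is wrong or because the model is wrong, and these explanations call for opposite corrections. We ask when any method can separate them. Our contributions are the following.

\vspace{3pt}
\noindent$\bullet$ {\bf The exact limit of calibration without clean labels.} For every class of labeling rules, deterministic or random, and every compact family of noise matrices, we give a formula for the limiting minimax calibration error (Theorem \ref{thm:main}). It is attained by Algorithm \ref{alg}.

\vspace{3pt}
\noindent$\bullet$ {\bf Heterogeneity makes calibration equivalent to learning.} Suppose the classes are grouped into bundles that share a noise rate. With two or more bundles, calibration is possible if and only if the bundle of the true label can be learned. For class-wise rates this is PAC learning. With a single bundle, it is enough, and also necessary, to learn to name one wrong label (Corollary \ref{cor:bundle}). These equivalences hold through efficient black-box reductions, for every class of deterministic labeling rules (Theorems \ref{thm:reduction} and \ref{thm:converse}).

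\vspace{3pt}
\noindent$\bullet$ {\bf No method avoids both kinds of miscalibration.} For labels generated by a ReLU network with $W$ weights, the minimax error is $\min(1,W/n)$ up to a logarithm (Theorem \ref{thm:relu}). The lower bound has a sign: a method that is never over-confident on scarce clean data must be under-confident on some noisy data. Thus the pair of phenomena seen in \cite{zco} cannot be removed by a better loss or optimizer.

\subsection{Related Works}

The over-confidence of deep networks was documented in \cite{guo}, and \cite{bai} proves it for well-specified logistic regression. The under-confidence result of \cite{zco} concerns a two-point distribution, and \cite{olmin} shows that noise-robust losses do not restore calibration. These works analyze particular training rules. Methods for noisy calibration sets correct with a given or estimated noise matrix \cite{penso}, down-weight suspicious labels \cite{lwcal}, or use several labels per input \cite{hanada}. We have one label per input and optimize over all methods.

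The closest line of work estimates the noise rates. They are identifiable under mutual irreducibility \cite{bfhps}, but the underlying mixture proportion problem has no distribution-free rate \cite{bls}. Rates under smoothness and tail conditions are given in \cite{reeve}, and guarantees through selective classification in \cite{dejuan}. Estimators of this type look for inputs whose clean label is nearly certain. Our results say exactly when some such learning step is unavoidable. To our knowledge, no necessary and sufficient condition on the labeling class was known, whether statistical or computational.

Several of our tools are borrowed. The use of a Hellinger modulus follows \cite{donoho}. Lemma \ref{lem:cover} adapts the potential argument of \cite{ahhm} to pairs of label lists; see \cite{charikar,moran} for list learning, of which ruling out one label is the weakest form. That a distinguisher yields a learner, through a hybrid argument \cite{yao} and boosting, is the idea behind the equivalence of refutation and learning \cite{vadhan,kothari}. A related characterization of hardness by channels that make labels pseudorandom appears in \cite{gpt}. Our boosting step is a version of boosting by branching programs or level sets \cite{mansour,kalai,globus}. The new step is to build the distinguisher from a calibrator without leaving the noise model. Finally, \cite{cfhps} proves that testing halfspaces from samples is as costly as learning them. The lower bound of Theorem \ref{thm:relu} is in the same spirit.

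\section{Problem Setup}

Let $[K]=\{1,\dots,K\}$ with $K\geq2$. Let $\Delta$ be the simplex of probability row vectors on $[K]$, with vertices $e_k$ and center $u$. We write $\Hel(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance, which dominates total variation. We make the customary measurability assumptions.

\vspace{3pt}
\noindent{\bf Data:} A \emph{labeling class} $\Hc$ is a nonempty set of maps $h:\Xc\to\Delta$. It is \emph{deterministic} if all values are vertices, and we then identify $e_k$ with $k$. A \emph{noise model} $\Tc$ is a nonempty compact set of $K\times K$ stochastic matrices. An \emph{instance} consists of an arbitrary distribution $P$ on $\Xc$, a rule $h\in\Hc$ and a matrix $T\in\Tc$. It generates $X\sim P$, then a clean label $Y\sim h(X)$, then a noisy label $\Yt$ from row $Y$ of $T$.

\vspace{3pt}
\noindent{\bf Calibration:} A \emph{calibrator} knows $\Hc$ and $\Tc$. It receives a classifier $f:\Xc\to[K]$ and $n$ independent copies of $(X,\Yt)$, and returns a confidence function $c:\Xc\to[0,1]$. It may be randomized. We evaluate $c$ on a fresh clean example through
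\begin{align*}
\Gap&=\E c(X)-\Pro(Y=f(X)),\\
\ECE&=\E\big|c(X)-\Pro(Y=f(X)\mid c(X))\big|,\\
\CECE&=\E\big|c(X)-\Pro(Y=f(X)\mid c(X),f(X))\big|.
\end{align*}
A positive gap means over-confidence. The class-wise error $\CECE$ averages the ECEs of the predicted classes according to their frequencies, and $|\Gap|\leq\ECE\leq\CECE$. The Max-ECE of \cite{zco} lies between $\CECE$ and $\CECE/\min_k\Pro(f(X)=k)$. The minimax error is
\[
R_n(\Hc,\Tc)=\inf_{\text{calibrators}}\ \sup_{f,P,h,T}\ \E[\CECE].
\]
We prove all upper bounds for $\CECE$ and all lower bounds for $|\Gap|$, so the results hold for all three metrics. The lower bounds use only constant classifiers $f\equiv k$. They therefore also apply to any training method that outputs class probabilities $p(x)$, by taking $c=p_k$.

\begin{definition}[Bundled noise]\label{def:bundle}
Let $\Pi$ be a partition of $[K]$ into bundles and let $0\leq\rho<1$. The model $\Tc_\Pi(\rho)$ consists of the matrices with rows $(1-r_k)e_k+r_ku$, where the rates $r_k\in[0,\rho]$ are constant on each bundle.
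\end{definition}
Thus a label of class $k$ is redrawn uniformly with probability $r_k$, as in the experiments of \cite{zco}. A single bundle gives \emph{homogeneous} noise and $K$ bundles give \emph{class-wise} noise.

\section{Theoretical Limits of Calibration from Noisy Labels}

\subsection{The Role of the Labeling Class}

Suppose $\Hc$ can label a huge set arbitrarily with labels from $S\subseteq[K]$. On that set it can imitate independent labels with any frequencies supported on $S$. Two such imitations can be confused if they live on the same set and agree after noise is added. This motivates the next definition.

\begin{definition}[Joint shattering]
Let $\Hc$ be deterministic and let $S,S'\subseteq[K]$ be nonempty. Define $\dim(S,S')$ as the supremum of the lengths $m$ of sequences $x_1,\dots,x_m$, repetitions allowed, on which $\Hc$ realizes every pattern in $S^m\cup (S')^m$. Call $S$ \emph{free} if $\dim(S,S)=\infty$. Let $\Omega$ be the set of $(\eta,\eta')\in\Delta^2$ whose supports $S,S'$ satisfy $\dim(S,S')=\infty$.
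\end{definition}

\noindent{\bf Random labels:} For general $\Hc$, finite sets $S,S'\subset\Delta$ and $\gamma>0$, define $\dim_\gamma(S,S')$ in the same way, except that patterns need only be matched within $\ell_1$ distance $\gamma$ at each point. Let $\Omega_\gamma$ consist of the $(\eta,\eta')\in\Delta^2$ that lie within $\ell_1$ distance $\gamma$ of the convex hulls of $S$ and $S'$, respectively, for some pair with $\dim_\gamma(S,S')=\infty$. Put $\Omega=\bigcap_{\gamma>0}\Omega_\gamma$. Rounding to the nearest vertices shows that the two definitions agree for deterministic $\Hc$.

\vspace{3pt}
In both cases $\Omega$ contains every pair $(h(x),h(x))$. Define
\[
\omega(\delta)=\sup\big\{\|\eta-\eta'\|_\infty:\ (\eta,\eta')\in\Omega,\ \ T,T'\in\Tc,\ \ \Hel(\eta T,\eta'T')\leq\delta\big\},
\]
and let $\bar\omega$ be its least concave majorant on $[0,\infty)$.

\begin{theorem}\label{thm:main}
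For every labeling class $\Hc$ and every noise model $\Tc$,
\[
\lim_{n\to\infty}R_n(\Hc,\Tc)=\tfrac12\,\omega(0).
\]
Moreover, $R_n\geq\frac12(1-\delta\sqrt n)\,\omega(\delta)$ for all $n$ and $\delta\geq0$. If $\Hc$ is deterministic and $D$ is the largest finite value of $\dim(S,S')$, or $0$ if there is none, then for $n\geq2$
\[
R_n\leq\tfrac12\,\bar\omega(\eps_n)+\eps_n,\qquad \eps_n=C_K\sqrt{\frac{D+1}{n}}\,\log n,
\]
where $C_K$ depends only on $K$.
\end{theorem}
So clean labels are dispensable if and only if $\eta T=\eta'T'$ forces $\eta=\eta'$ on $\Omega$. A deterministic class enters this condition only through the finite list of pairs with infinite dimension. If $T$ is known and invertible, the condition always holds.

\subsection{The Role of Noise Heterogeneity}

In this subsection $\Hc$ is deterministic. We attach a learning task to each partition.

\begin{definition}[The $\Pi$-task]
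If $|\Pi|\geq2$, the task is to predict from $X$ the bundle that contains $Y$. If $|\Pi|=1$, it is to name a label different from $Y$. The error of a predictor is its probability of failure. The task is \emph{learnable} if the worst-case expected error of some algorithm tends to zero with the sample size.
\end{definition}
For $|\Pi|\geq2$, call a set \emph{critical} if it consists of two labels from different bundles. For $|\Pi|=1$, the only critical set is $[K]$.

\begin{corollary}\label{cor:bundle}
Let $\Tc=\Tc_\Pi(\rho)$ with $0<\rho<1$.
\begin{itemize}
\item[(a)] If no critical set is free, then $R_n=O(\log n/\sqrt n)$ and the $\Pi$-task is learnable from noisy labels. If in addition some two-element set is free, then $R_n\geq1/(12\sqrt n)$.
\item[(b)] If some critical set is free, then $R_n\geq\rho/4$ for every $n$, and the $\Pi$-task is not learnable even from clean labels. If also $|\Pi|\geq2$ and the calibrator receives $N$ extra clean examples, its worst-case error is still at least $\min\{\rho/8,\,1/(12\sqrt N)\}$ for every $n$.
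\end{itemize}
\end{corollary}
For class-wise noise, case (a) is the case of finite Natarajan dimension \cite{natarajan}. Calibration is then possible only when the labels themselves could have been learned. Otherwise, no amount of noisy data improves the $N^{-1/2}$ rate of a clean validation set.

Shared rates change the picture. Suppose each input has a known superclass, and its label within that superclass is arbitrary. Such labels cannot be learned. Yet every classifier can be calibrated without clean data if the noise rate depends only on the superclass.

The next theorem shows that the link with learning is also computational. Say that a calibrator has \emph{bias} at most $\alpha$ if $|\E[\Gap]|\leq\alpha$ for every instance and every constant $f$. The expectation is over the sample and is taken inside the absolute value, so this is weaker than $\E[\ECE]\leq\alpha$. Running times include one evaluation of the returned function, and algorithms may toss biased coins.

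\begin{theorem}\label{thm:reduction}
Let $\Hc$ be any deterministic class, $0\leq\rho<\rho'<1$ and $0<\alpha<1$. Suppose a calibrator uses $n$ samples and time $t\geq n$, and has bias at most $\alpha$ under $\Tc_\Pi(\rho')$. Then there is a learner for the $\Pi$-task under $\Tc_\Pi(\rho)$ with expected error at most
\[
\frac{40K\alpha}{(1-\rho)(\rho'-\rho)}\quad\text{if }|\Pi|\geq2,\qquad\qquad \frac{64K\sqrt\alpha}{(1-\rho)(\rho'-\rho)}\quad\text{if }|\Pi|=1.
\]
It uses the calibrator as a black box. Its running time is polynomial in $(t,K,1/\alpha)$ in the first case, and polynomial in $(t,1/\alpha)$ for fixed $K$ in the second.
\end{theorem}
Theorem \ref{thm:converse} below is the converse. Together they show that a class can be calibrated in polynomial time at every noise bound $\rho<1$ if and only if its $\Pi$-task can be learned in polynomial time at every such bound. Every hardness result for improper PAC learning thus transfers to calibration under class-wise noise. For example, intersections of halfspaces are hard to learn under lattice assumptions \cite{klivans}. Under the same assumptions, one-hidden-layer ReLU networks have no calibrator that runs in time polynomial in their size and $1/\alpha$.

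The proof idea is to mix a batch of randomly labeled inputs into the data. The result is again an instance of bundled noise, so an unbiased calibrator has to sense the true labels of the batch.

\subsection{The Role of Sample and Model Size}

Let $\Hc_{d,m}$ be the class of argmax rules of ReLU networks with $d$ inputs, one hidden layer of $m$ units and $K$ outputs. Biases are allowed and ties go to the smallest label. For $d\geq K$, the number of parameters $W$ lies between $md$ and $4md$.

\begin{theorem}\label{thm:relu}
Let $d\geq\max(K,5+\log_2m)$, $|\Pi|\geq2$, $0<\rho<1$ and $n\geq2$. Put $\delta_n=\frac{\rho}{90}\min(1,md/n)$. Every calibrator for $(\Hc_{d,m},\Tc_\Pi(\rho))$ has at least one of the following defects.
\begin{itemize}
\item On some instance without label noise, $\Gap\geq\delta_n$ with probability at least $1/3$.
\item On some instance with label noise, $\Gap\leq-\delta_n$ with probability at least $1/3$.
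\end{itemize}
Furthermore, for an absolute constant $C$,
\[
\frac{\rho}{270}\min\Big(1,\frac{md}{n}\Big)\ \leq\ R_n\ \leq\ \frac{C\,md\log(nK)}{(1-\rho)^2\,n}.
\]
\end{theorem}
With labels that are known to be clean, the calibration error need not depend on the size of the network. Under unknown noise it stays of order $\rho$ as long as the network has more weights than there are samples.

\section{Approach for Calibration without Clean Labels}

As in \cite{zco}, we cut the input space into slices on which $f$ is constant, and we never change the decisions of $f$. The slices may be the predicted classes, or their refinement by the confidence bins of a trained model. We estimate the clean accuracy on each slice.

Algorithm \ref{alg} keeps every explanation $(h',T')$ that predicts the noisy label counts on a family of test cells. The family must be small, so that the truth passes. It must also be rich enough to compare any two survivors. The following lemma provides it. We say that $F\subseteq\Sigma^n$ \emph{$S$-shatters} $J\subseteq[n]$ if its restriction to $J$ contains $S^J$.

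\begin{lemma}\label{lem:cover}
Let $|\Sigma|=\sigma$, let $F\subseteq\Sigma^n$, and let $\Bc$ be a set of pairs of nonempty subsets of $\Sigma$. Suppose that for each $(S,S')\in\Bc$, no set of more than $D$ coordinates is both $S$-shattered and $S'$-shattered by $F$. Put $M=4^\sigma\cdot2\sigma D\log(n+1)$. There is a family $\Pc$ of at most $(n+1)^M$ partitions of $[n]$ with two properties.
\begin{itemize}
\item Each partition has one exceptional part of size at most $M$, and at most $4^\sigma$ regular parts.
\item For all $y,y'\in F$ there is a partition such that, on each regular part, $y$ takes values in $L$ and $y'$ takes values in $L'$ for some pair $(L,L')\notin\Bc$.
\end{itemize}
\end{lemma}

\begin{algorithm}[t]
\caption{Midpoint Calibration}\label{alg}
{\bf Inputs:} Classifier $f$, noisy sample $(x_i,\tilde y_i)_{i=1}^n$, and $B$ slices on which $f$ is constant

{\bf Output:} Confidence function $c$, constant on each slice
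\begin{algorithmic}[1]
\STATE Apply Lemma \ref{lem:cover} to the restriction of $\Hc$ to $x_1,\dots,x_n$, with $\Bc$ the pairs of finite dimension. For random labels, first round the values of $\Hc$ to a finite grid $\Sigma\subset\Delta$.
\STATE The \emph{cells} are the nonempty intersections of a slice with a regular part of a partition in $\Pc$. Put $\Lambda=\log(2nKB4^\sigma|\Pc|)$.
\STATE Call $h'\in\Hc$ \emph{plausible} if there is $T'\in\Tc$ such that, for every cell $C$ and label $j$,
\[
\Big|\sqrt{\#\{i\in C:\tilde y_i=j\}}-\sqrt{\textstyle\sum_{i\in C}(h'(x_i)T')_j}\Big|\leq\sqrt\Lambda .
\]
\STATE On a slice $A$ where $f=k$, let $a_A(h')$ be the mean of $h'(x_i)_k$ over $x_i\in A$. Return the midpoint of the infimum and supremum of $a_A(h')$ over plausible $h'$, or $1/2$ if this is undefined.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} attains the upper bounds of Theorem \ref{thm:main}, but it is not efficient. For bundled noise there is a direct method. Estimate each rate from the frequency of labels that a predictor for the $\Pi$-task has ruled out, and then invert the noise on each slice.

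\begin{theorem}\label{thm:converse}
Given a predictor with error $\eps$ for the $\Pi$-task and $n$ fresh samples with noise in $\Tc_\Pi(\rho)$, any classifier can be calibrated in polynomial time so that
\[
\E[\CECE]\leq\frac{2K}{1-\rho}\Big(\eps+\sqrt{K/n}\Big).
\]
\end{theorem}

\section{Conclusions}

We characterized when confidence can be calibrated from noisy labels alone. Under bundled noise, a model must be able to learn the distinctions along which the noise rate varies, and under class-wise noise it must learn everything. This gives a reason to spend scarce clean labels on validation, and a reason to look for classes that share a noise rate.

Our guarantees are worst-case over the input distribution. The constant $C_K$ is exponential in $K$, and the hard instances of Theorem \ref{thm:relu} have small margins. It remains open to find the sharp dependence on $K$ and on the margin, and to extend the computational equivalence to arbitrary noise models.

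\appendix
\section{Proofs of Main Theorems}

Throughout, $\lambda=1-\rho$. We use one sampling fact repeatedly. Take a partition of $\Xc$ into $L$ sets and $N$ samples, of which $N_C$ fall in the set $C$. Then $\E[1/(N_C+1)]\leq1/(NP(C))$. Let $\mu_C$ be the mean on $C$ of a $[0,1]$-valued variable, and let $\hat\mu_C$ be its empirical mean, or $0$ if $N_C=0$. Given $N_C$, the mean squared error of $\hat\mu_C$ is at most $1/(N_C+1)$. Hence, for integers $s\geq1$,
\begin{equation}\label{eq:sampling}
\E\sum_CP(C)(\hat\mu_C-\mu_C)^2\leq\frac LN,\qquad \E\sum_CP(C)\one\{N_C<s\}\leq\frac{sL}N.
\end{equation}

\subsection{Proof of Lemma \ref{lem:cover}}

\begin{proof}
Fix $y,y'\in F$ and $(S,S')\in\Bc$, and put $r=|S|+|S'|\geq2$. We scan $i=1,\dots,n$ and maintain sets $U\ni y$ and $U'\ni y'$, both initially equal to $F$. Let $\phi_i(U,U')$ count the sets $J\subseteq\{i,\dots,n\}$ that are $S$-shattered by $U$ and $S'$-shattered by $U'$. The empty set always counts, so $\phi_i\geq1$. Also $\phi_1(F,F)\leq(n+1)^D$.

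At position $i$ there are $r$ possible guesses: ``$y_i=a$'' for $a\in S$, and ``$y_i'=a$'' for $a\in S'$. Imposing a guess restricts $U$ or $U'$ to the sequences that satisfy it. Consider $J\subseteq\{i+1,\dots,n\}$. If $J$ is counted after some guess is imposed, it is counted in $\phi_i(U,U')$. If it is counted for each of the $r$ guesses, then $J\cup\{i\}$ is counted in $\phi_i(U,U')$ too. The $r$ restricted values of $\phi_{i+1}$ therefore sum to at most $(r-1)\phi_i(U,U')$.

Make the guess with the smallest restricted value, breaking ties in a fixed way. If it is true, call $i$ a \emph{hit} and impose it. Otherwise leave $U$ and $U'$ unchanged. The potential never increases, and a hit multiplies it by at most $1-1/r$. So there are at most $2\sigma D\log(n+1)$ hits. Moreover, the set of hits determines all the guesses, without further reference to $y$ and $y'$.

Run this scan separately for each of the at most $4^\sigma$ pairs in $\Bc$. The exceptional part is the union of all hits. At any other position $i$, start with $L_i=L_i'=\Sigma$. Delete from $L_i$ the values guessed for $y_i$, and from $L_i'$ those guessed for $y_i'$. All these guesses were false, so $y_i\in L_i$ and $y_i'\in L_i'$. Each $(S,S')\in\Bc$ caused a deletion that makes $(L_i,L_i')\neq(S,S')$. Group the positions by $(L_i,L_i')$ to form the regular parts. The partition is determined by the sets of hits, for which there are at most $(n+1)^M$ choices.
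\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
{\bf Lower bound:} Fix $n$ and a calibrator. Take $(\eta,\eta')\in\Omega$ and $T,T'\in\Tc$ with $\Hel(\eta T,\eta'T')\leq\delta$. Let $f\equiv k$, where $k$ maximizes $|\eta_k-\eta'_k|$. Given $\gamma>0$, choose $S,S'$ witnessing $(\eta,\eta')\in\Omega_\gamma$, and a jointly shattered sequence $x_1,\dots,x_m$. Let $P$ be the law of $x_I$ for a uniform index $I$.

Draw $s_1,\dots,s_m$ independently from a law on $S$ whose mean is within $\gamma$ of $\eta$. Choose $h\in\Hc$ that matches this pattern within $\gamma$. In the random instance $(P,h,T)$, the frequency $\Pro(Y=k)$ differs from $\eta_k$ by at most $2\gamma+m^{-1/2}$ in expectation. The $n$ sampled indices are distinct with probability at least $1-n^2/m$. Hence the law of the sample, averaged over $h$, is within $n^2/m+2n\gamma$ in total variation of $Q=(P\times\eta T)^n$. The same construction with $S'$ and $T'$ approximates $Q'=(P\times\eta'T')^n$.

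Both constructions use the same $P$, so $\bar c=\int c\,dP\in[0,1]$ is the same statistic in both. The total variation distance between $Q$ and $Q'$ is at most $\delta\sqrt n$. Therefore
\[
\E_Q|\bar c-\eta_k|+\E_{Q'}|\bar c-\eta_k'|\geq(1-\delta\sqrt n)\,|\eta_k-\eta_k'|.
\]
The worst-case value of $\E|\Gap|$ is at least half of this, minus errors that vanish as $m\to\infty$ and $\gamma\to0$. This proves the lower bound.

\vspace{3pt}
\noindent{\bf The truth is plausible:} For general $\Hc$, let $\Sigma$ be a finite $\gamma$-net of $\Delta$ in $\ell_1$, and let $\Bc$ and $D$ refer to the rounded class. For deterministic $\Hc$, let $\Sigma$ be the set of vertices, and put $\gamma=0$ and $\Omega_0=\Omega$. Define $\omega_\gamma$ and $\bar\omega_\gamma$ using $\Omega_\gamma$ in place of $\Omega$.

Condition on the inputs, which fixes the cells. Let $N$ be a sum of independent Bernoulli variables with mean $\mu$. The Chernoff exponent at level $a$, for either tail, is at least $a\log(a/\mu)-a+\mu\geq(\sqrt a-\sqrt\mu)^2$. So $\Pro(|\sqrt N-\sqrt\mu|>\sqrt\Lambda)\leq2e^{-\Lambda}$. By a union bound, the true $h$ is plausible with probability at least $1-1/n$.

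\vspace{3pt}
\noindent{\bf Plausible rules nearly agree:} Fix a slice $A$ with $n_A\geq1$ sample points. Let $h',h''$ be plausible, with matrices $T',T''$. Take the partition that Lemma \ref{lem:cover} gives for their rounded values. Let $C$ be one of its cells in $A$, and let $\eta',\eta''$ be the averages of $h',h''$ over $C$. The lists of $C$ have infinite dimension for the rounded class, so $(\eta',\eta'')\in\Omega_\gamma$. Plausibility gives $\Hel(\eta'T',\eta''T'')\leq2\sqrt{K\Lambda/|C|}$. Thus
\[
n_A|a_A(h')-a_A(h'')|\leq M+\sum_C|C|\,\bar\omega_\gamma\big(2\sqrt{K\Lambda/|C|}\big),
\]
where the sum has at most $4^\sigma$ terms.

Choose one such pair for every slice and add the inequalities. The cells that appear are disjoint, and there are at most $B4^\sigma$ of them. The function $\bar\omega_\gamma$ is concave, nonnegative and nondecreasing, so Jensen's inequality and Cauchy--Schwarz give
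\[
\sum_A\frac{n_A}n|a_A(h_A')-a_A(h_A'')|\leq\frac{BM}n+\bar\omega_\gamma(\xi),\qquad \xi=2\sqrt{K\Lambda B4^\sigma/n}.
\]
When $h$ is plausible, the midpoint $c_A$ is within half the plausible range of $a_A(h)$. So $\sum_A(n_A/n)|c_A-a_A(h)|$ is at most half of the right side.

\vspace{3pt}
\noindent{\bf Passing to the population:} Since $c$ and $f$ are constant on slices,
\[
\CECE\leq\sum_A\big|P(A)c_A-\Pro(X\in A,\,Y=f(X))\big|.
\]
Replace $P(A)$ by $n_A/n$, and the second probability by its empirical version $n_Aa_A(h)/n$. By Cauchy--Schwarz, each replacement costs at most $\sqrt{B/n}$ in expectation. Bounding $|\Pc|$ by $(n+1)^M$ in $\xi$, we obtain
\begin{equation}\label{eq:upper}
\E[\CECE]\leq\tfrac12\bar\omega_\gamma(\xi)+\frac{BM+1}n+2\sqrt{B/n}.
\end{equation}
Take the $B\leq K$ predicted classes as slices. For deterministic $\Hc$ we have $\sigma=K$ and $\Lambda=O_K((D+1)\log^2n)$. Then \eqref{eq:upper} is the claimed bound when $\eps_n\leq1$, and the claim is trivial otherwise.

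For the limit, fix $\gamma,\delta>0$. Since $\omega_\gamma$ is nondecreasing and at most $1$, we have $\bar\omega_\gamma(\xi)\leq\omega_\gamma(\delta)+\xi/\delta$. As $\xi\to0$, it follows that $\limsup_nR_n\leq\omega_\gamma(\delta)/2$. Now let $\gamma,\delta\to0$ and take a convergent subsequence of near-maximizers $(\eta,\eta',T,T')$. Its limit has $(\eta,\eta')\in\Omega_\gamma$ for every $\gamma>0$, has $T,T'\in\Tc$, and satisfies $\eta T=\eta'T'$. Hence $\limsup_nR_n\leq\omega(0)/2$, which matches the lower bound at $\delta=0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:bundle}}

\begin{proof}
For labels $k\neq l$ and $0<b<1$, put
\begin{equation}\label{eq:pair}
\eta=\tfrac{1+b}2e_k+\tfrac{1-b}2e_l,\qquad \eta'=\tfrac{1-b}2e_k+\tfrac{1+b}2e_l .
\end{equation}
Then $\|\eta-\eta'\|_\infty=b$ and $\Hel(\eta,\eta')^2=2(1-\sqrt{1-b^2})\leq2b^2$.

(a) Take any $(\eta,\eta')\in\Omega$. Both supports are free, and nonempty subsets of free sets are free. So each support is a proper subset of $[K]$ and lies in one bundle. Hence $q=\eta T$ equals $(1-r)\eta+ru$ with $r=K\min_jq_j\leq\rho$, and similarly for $q'=\eta'T'$. The identity
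\[
(1-r)(\eta-\eta')=q-q'+(r-r')(\eta'-u)
\]
gives $\omega(\delta)\leq(K+1)\delta/\lambda$. Theorem \ref{thm:main} yields the upper bound. This holds for every noise bound below $1$, so Theorem \ref{thm:reduction}, with running time ignored, shows that the task is learnable. For the lower bound, apply Theorem \ref{thm:main} to \eqref{eq:pair} with $T=T'=I$ and $b=1/(3\sqrt n)$.

(b) Label a long shattered sequence uniformly at random from the critical set. At an unseen point every predictor fails with probability at least $1/K$, so the task is not learnable.

If $|\Pi|=1$, the vector $e_1$ at rate $\rho$ and the vector $(1-\rho)e_1+\rho u$ at rate $0$ give the same noisy law. So $\omega(0)\geq\rho/2$.

If $|\Pi|\geq2$, use \eqref{eq:pair} for the free critical pair, with $b\leq\rho/2$. Let $T$ have rate $2b/(1+b)$ on the bundle of $k$, let $T'$ have that rate on the bundle of $l$, and set all other rates to zero. Then $\eta T=\eta'T'=\frac{1-b}2(e_k+e_l)+bu$, so again $\omega(0)\geq\rho/2$. With $N$ extra clean examples, the lower bound proof of Theorem \ref{thm:main} applies with total variation at most $b\sqrt{2N}$. The choice $b=\min\{\rho/2,1/(3\sqrt N)\}$ gives error at least $b/4$.
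\end{proof}

\subsection{Proof of Theorem \ref{thm:reduction}}

Fix an instance with noise in $\Tc_\Pi(\rho)$. Conditioning on $X\in C$ gives another instance with the same $h$ and $T$, and we mark its moments with the subscript $C$. We first state the boosting step.

\begin{lemma}\label{lem:boost}
Let $Z\in[0,1]^\ell$ be a function of $\Yt$, let $\theta,\beta\in(0,1]$, and let $\psi(C)\in[0,1]$ be defined for all sets of positive mass. Suppose a randomized procedure, given $s$ samples conditioned on any such $C$, returns $g:\Xc\to\{0,1\}$ with
\[
\E\|\Cov_C(g(X),Z)\|_2\geq\theta\,(\psi(C)-\beta).
\]
Then one can construct a partition of $\Xc$ with $\E\sum_CP(C)\psi(C)\leq2\beta$. For fixed $\ell$, the number of parts, samples and calls, and the number of tests needed to locate a point, are polynomial in $(s,1/\theta,1/\beta)$.
\end{lemma}

\begin{proof}
Put $\xi=\theta\beta/4$. Take a grid of $L$ points that is a Euclidean $\xi$-net of $[0,1]^\ell$, and an integer $N\geq\max(4\ell L/\xi^2,\,2sL/\beta)$. We build grid-valued predictors $p_0,p_1,\dots$ of $Z$, starting from a constant.

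Given $p_i$, draw $N$ samples. On each level set $C$ of $p_i$ that receives at least $s$ of them, run the procedure on the first $s$ to get $g_C$. On the other level sets put $g_C=0$. Split every $C$ according to $g_C$. Estimate the mean of $Z$ on each piece from $N$ fresh samples, and round it to the grid. This defines $p_{i+1}$. By \eqref{eq:sampling}, its mean squared distance from the true means of the pieces is at most $2\xi^2+4\ell L/N\leq3\xi^2$.

With expectations over all randomness and sums over the level sets of $p_i$, define
\[
\Phi_i=\E\|Z-p_i(X)\|_2^2,\quad \Gamma_i=\E\sum_CP(C)\|\Cov_C(g_C,Z)\|_2,\quad \Psi_i=\E\sum_CP(C)\psi(C).
\]
Splitting $C$ by a binary $g$ lowers the total variance of $Z$ on $C$ by at least $\|\Cov_C(g,Z)\|_2^2$. By Jensen's inequality, $\Phi_{i+1}\leq\Phi_i-\Gamma_i^2+3\xi^2$. Since $\Phi_0\leq\ell$, the average of $\Gamma_i$ over the first $\lceil\ell/\xi^2\rceil$ rounds is at most $2\xi$.

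On the other hand, the hypothesis and \eqref{eq:sampling} give $\Gamma_i\geq\theta(\Psi_i-\beta-sL/N)$. So the average of $\Psi_i$ is at most $\beta+\beta/2+2\xi/\theta=2\beta$. Return the level sets of $p_i$ for a uniformly random round $i$. A point is located by evaluating one test per round.
\end{proof}

We stop the calibrator after time $t$ and clip its output to $[0,1]$, so that it is defined on all inputs. Define a random bit $F_k$ from $n+1$ examples as follows. Run the calibrator with $f\equiv k$ on the first $n$, evaluate $c$ at the last input, and output $1$ with that probability. On independent examples from any instance with noise in $\Tc_\Pi(\rho')$,
\begin{equation}\label{eq:bit}
|\E F_k-\Pro(Y=k)|\leq\alpha.
\end{equation}
We may assume that the error bound to be proved is less than $1$.

\medskip
\begin{proof}{\bf for $|\Pi|\geq2$.}
Fix a bundle $G$. Put $V=\one\{Y\in G\}$, $Z=\one\{\Yt\in G\}$ and $z_j=\E[Z\mid Y=j]$. The numbers $z_j=(1-r_j)\one\{j\in G\}+r_j|G|/K$ are constant on bundles. With $z_*=\rho|G|/K+\lambda/2$,
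\begin{equation}\label{eq:margin}
z_j\geq z_*+\lambda/2\quad(j\in G),\qquad z_j\leq z_*-\lambda/2\quad(j\notin G).
\end{equation}
In particular, $\Cov_C(V,Z)\geq\lambda\Var_C(V)$ for every $C$.

\vspace{3pt}
\noindent{\bf Two valid instances:} Let $Q_0$ be the law of $X$ on $C$. Define $Q_1$ by drawing two examples from $C$, and keeping the first input if its noisy label is in $G$ and the second input otherwise. The density of $Q_1$ with respect to $Q_0$ is $w_{h(x)}$, where $w_j=1+z_j-\E_CZ\in[0,2]$. So for every bounded $g$,
\begin{equation}\label{eq:tilt}
\E_{Q_1}g-\E_{Q_0}g=\Cov_C(g(X),Z).
\end{equation}
Put $\tau=(\rho'-\rho)/(2\lambda)$. For $b\in\{0,1\}$, let $\mathcal M_b$ output an ordinary noisy example from $C$ with probability $1-\tau$. Otherwise it outputs an input from $Q_b$ with a uniformly random label. Under $\mathcal M_1$, the label of an input with $h(x)=j$ has law $(1-r_j')e_j+r_j'u$, where
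\[
1\geq1-r_j'=\frac{(1-\tau)(1-r_j)}{1-\tau+\tau w_j}\geq\lambda\,\frac{1-\tau}{1+\tau}\geq\lambda(1-2\tau)=1-\rho'.
\]
These rates are constant on bundles. The same holds for $\mathcal M_0$, with $w_j=1$. Both are therefore instances with rule $h$ and noise in $\Tc_\Pi(\rho')$. By \eqref{eq:tilt}, their values of $\Pro(Y\in G)$ differ by $\tau\Cov_C(V,Z)$. Let $F$ be $F_k$ for a uniformly random $k\in G$. By \eqref{eq:bit},
\begin{equation}\label{eq:adv}
\E_{\mathcal M_1^{n+1}}F-\E_{\mathcal M_0^{n+1}}F\geq\tau\lambda\Var_C(V)/|G|-2\alpha.
\end{equation}

\noindent{\bf A weak test:} Choose a position $I\in[n+1]$ uniformly. Fill the earlier positions from $\mathcal M_1$ and the later ones from $\mathcal M_0$. Fix a uniformly random label $J$ and the coins of $F$. Let $g(x)$ be the value of $F$ when position $I$ holds $(x,J)$. This uses at most $2n$ samples from $C$.

We have $\mathcal M_1-\mathcal M_0=\tau(Q_1-Q_0)\times u$. Telescoping over $I$ and using \eqref{eq:tilt}, the left side of \eqref{eq:adv} equals $(n+1)\tau\E[\Cov_C(g(X),Z)]$. So Lemma \ref{lem:boost} applies with $\ell=1$ and
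\[
\psi(C)=\lambda\Var_C(V),\qquad \beta=\frac{2|G|\alpha}\tau,\qquad \theta=\frac1{|G|(n+1)}.
\]
It yields a partition with $\E\sum_CP(C)\Var_C(V)\leq2\beta/\lambda$.

\vspace{3pt}
\noindent{\bf The learner:} For $v:\Xc\to\{0,1\}$, define $\mathcal L(v)=\E[(V-v(X))(Z-z_*)]$. By \eqref{eq:margin},
\[
\tfrac\lambda2\,\Pro(v(X)\neq V)\leq\mathcal L(v)\leq\Pro(v(X)\neq V).
\]
The rule that takes the majority value of $V$ on each part has error at most $2\sum_CP(C)\Var_C(V)$. Estimate $\mu_C=\E_CZ$ from fresh samples, and put $\hat v=\one\{\hat\mu_C\geq z_*\}$ on $C$. Among rules that are constant on parts, $\hat v$ minimizes $\mathcal L$ up to $\sum_CP(C)|\hat\mu_C-\mu_C|$. By \eqref{eq:sampling}, polynomially many samples make the expectation of this sum at most $\beta$. The expected error of $\hat v$ is therefore at most
\[
\frac2\lambda\Big(\frac{4\beta}\lambda+\beta\Big)\leq\frac{10\beta}{\lambda^2}=\frac{40|G|\alpha}{\lambda(\rho'-\rho)}.
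\]
Do this for every bundle, and predict any bundle whose rule outputs $1$. A union bound gives the stated error. Since $\beta\geq\alpha$, the time is polynomial in $(t,K,1/\alpha)$.
\end{proof}

\begin{proof}{\bf for $|\Pi|=1$.}
Write $T_a$ for the homogeneous matrix of rate $a$, and let $r\leq\rho$ be the true rate. Put $\zeta=2\sqrt\alpha$ and $\eps=8K\zeta/(\lambda(\rho'-\rho))$. The claimed error is $4\eps<1$. In particular, $\zeta\leq\eps$ and $\zeta\leq(\rho'-\rho)/2$. Consider a set $C$ whose vector $\pi$ of clean class frequencies has $\min_j\pi_j\geq\eps$.

\vspace{3pt}
\noindent{\bf Two valid instances:} Move mass $\zeta$ between the first two coordinates of $\pi$ to get $\eta^0\in\Delta$ with $|\eta^0_1-1/K|\geq\zeta$. Put
\[
\eta^1=(1-\zeta)\eta^0+\zeta u,\qquad a_1=(\rho+\rho')/2,\qquad a_0=1-(1-\zeta)(1-a_1)\in[a_1,\rho'].
\]
Then $\eta^0T_{a_0}=\eta^1T_{a_1}$ and $|\eta^0_1-\eta^1_1|\geq4\alpha$. Also $|\eta^b_j/\pi_j-1|\leq2\zeta/\eps$ for all $b,j$. Define
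\[
N^b=\tfrac12\,T_r^{-1}\operatorname{diag}(\eta^b/\pi)\,T_{a_b}.
\]
The stochastic matrix $T_r^{-1}T_{a_b}=T_{(a_b-r)/(1-r)}$ has entries at least $(\rho'-\rho)/(2K)$. The rows of $T_r^{-1}$ have $\ell_1$ norm at most $2/\lambda$. Inserting the diagonal factor thus changes each row by at most $4\zeta/(\lambda\eps)=(\rho'-\rho)/(2K)$ in $\ell_1$. So $N^b$ is nonnegative, with row sums at most $1$.

Any such matrix $N$ defines a filter: turn $(x,j)$ into $(x,l)$ with probability $N_{jl}$, and discard it with the remaining probability. We have $T_rN^b=\frac12\operatorname{diag}(\eta^b/\pi)T_{a_b}$. Hence $N^b$ keeps an example from $C$ with probability $1/2$, and its output is an instance with class frequencies $\eta^b$ and rate $a_b$.

\vspace{3pt}
\noindent{\bf A weak test:} Let $F^N$ filter $s=2n+1$ examples and apply $F_1$ to the first $n+1$ survivors. If there are fewer, it outputs $0$. For $N=N^b$ there are enough survivors with probability exactly $1/2$. By \eqref{eq:bit}, $|\E F^{N^0}-\E F^{N^1}|\geq\alpha$.

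Now \emph{decouple} the examples, by taking each input and each noisy label from independent samples on $C$. The two filters then have identical output laws, because $\pi T_rN^0=\pi T_rN^1$. So for some $b$, decoupling changes $\E F^{N^b}$ by at least $\alpha/2$.

Round the entries of this $N^b$ down to multiples of $\kappa=\alpha/(8sK)$. Each of the two expectations moves by at most $sK\kappa$, so a difference of $\alpha/4$ remains. The learner does not know this matrix. It guesses $N$ uniformly among the filters on the grid, and is right with probability at least $(1+1/\kappa)^{-K^2}$.

Choose $I\in[s]$ uniformly, with ordinary examples before it and decoupled examples after it, and fix all coins. Let $g_j(x)$ be the value of $F^N$ when position $I$ holds $(x,j)$. By telescoping, the difference between the ordinary and decoupled expectations is $s\E\sum_j\Cov_C(g_j(X),\one\{\Yt=j\})$. Return $g_J$ for a uniform label $J$. With $Z=e_{\Yt}$,
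\[
\E\|\Cov_C(g_J(X),Z)\|_2\geq\theta:=\frac{\alpha}{4sK}(1+1/\kappa)^{-K^2}.
\]

\noindent{\bf The learner:} Apply Lemma \ref{lem:boost} with $\ell=K$, $\beta=\eps$ and $\psi(C)=\one\{\min_j\pi_j\geq\eps\}$. The resulting partition has $\E\sum_CP(C)\min_j\pi_j(C)\leq3\eps$. On each part, rule out the label with the smallest empirical noisy frequency $\hat q_j$ in a fresh sample. The true noisy frequencies are $q=(1-r)\pi+ru$, so the error on that part is at most $\min_j\pi_j+2\|\hat q-q\|_\infty/\lambda$. By \eqref{eq:sampling}, polynomially many samples bring the total expected error to $4\eps$. Since $\lambda\eps\geq\sqrt\alpha$, the time is polynomial in $(t,1/\alpha)$ for fixed $K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
Suppose $|\Pi|\geq2$, and let $\hat G$ be the bundle predictor. If $Y\in G$, then $\Yt\notin G$ with probability $r_G(1-|G|/K)$. Let $\hat r_G$ be the empirical value of $\Pro(\Yt\notin G\mid\hat G=G)/(1-|G|/K)$, clipped to $[0,\rho]$. Since $1-|G|/K\geq1/K$, \eqref{eq:sampling} gives
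\[
\E\sum_G\Pro(\hat G=G)\,|\hat r_G-r_G|\leq K\big(\eps+\sqrt{K/n}\big).
\]
Use the slices $A=\{f=k,\hat G=G\}$. If $k\notin G$, set $c_A=0$. These slices contribute at most $\eps$ in total.

There are at most $K$ other slices. On such a slice let $a=\Pro(Y=k\mid A)$ and $q=\Pro(\Yt=k\mid A)$, and let $\eps_A$ be the conditional error of $\hat G$. Then $|q-(1-r_G)a-r_G/K|\leq\eps_A$. Let $\hat q$ be the empirical value of $q$, and let $c_A$ be $(\hat q-\hat r_G/K)/(1-\hat r_G)$, clipped to $[0,1]$. It follows that
\[
|c_A-a|\leq\big(|\hat q-q|+\eps_A+|\hat r_G-r_G|\big)/\lambda.
\]
Summing over slices and using \eqref{eq:sampling} gives $\E[\CECE]\leq(K+2)(\eps+\sqrt{K/n})/\lambda$, which implies the claim.

If $|\Pi|=1$, let $v(X)$ be the excluded label. Then $\Pro(\Yt=v(X))=r/K+(1-r)\eps$. So $K$ times the empirical frequency of this event, clipped to $[0,\rho]$, estimates $r$ within $K(\eps+n^{-1/2})$ in expectation. Apply the same inversion on the slices $\{f=k\}$, now with $\eps_A=0$.
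\end{proof}

\subsection{Proof of Theorem \ref{thm:relu}}

\begin{proof}
{\bf The two instances:} Fix a calibrator. Relabel so that classes $1$ and $2$ lie in different bundles, and let $f\equiv2$. Put $p=d-3$ and $\mu=\min(1,mp/(6n))$. Write inputs as $(v,z,s)\in\R^2\times\R^p\times\R$. Fix distinct unit vectors $v_1,\dots,v_m\in\R^2$ and a number $\gamma>0$. Draw independent standard Gaussian vectors $w_1,\dots,w_m\in\R^p$.

In both instances, with probability $1-\mu$ the input is the origin and both labels are $1$. Otherwise draw independently a uniform block $J\in[m]$, a uniform $z\in[-1,1]^p$, and a label $U\sim(1-\rho)e_2+\rho u$. Set
\[
\Yt=U,\qquad X=\big(v_J,\ z,\ \langle w_J,z\rangle+\gamma Y\big),\qquad Y=\begin{cases}U&\text{in the clean instance,}\\2&\text{in the noisy instance.}\end{cases}
\]
The first instance has no noise. The second has rate $\rho$ on the bundle of class $2$ and rate $0$ elsewhere.

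Both are labeled by a member of $\Hc_{d,m}$. Indeed, put
\[
\varphi(v,z,s)=\frac1\gamma\sum_{j=1}^m\max\big\{0,\ s-\langle w_j,z\rangle+A(\langle v_j,v\rangle-1)\big\}.
\]
Given the $w_j$, the supports are bounded. So for large $A$, unit $j$ vanishes outside block $j$. Then $\varphi=Y$ on the blocks and $\varphi=0$ at the origin. The logits $k\varphi-k^2/2$ are maximized at the clean label in both cases.

\vspace{3pt}
\noindent{\bf The calibrator treats them alike:} Couple the two instances through the same underlying draws, for the $n$ samples and for one test point. Let $E$ be the event that every block contains fewer than $p$ of the $n$ samples. Then
\[
\Pro(E^c)\leq m\binom np(\mu/m)^p\leq m(e/6)^p\leq1/4.
\]
Condition on the coins of the calibrator and on all draws except the $w_j$, and suppose $E$ holds. Each block contains at most $p$ of the $n+1$ points, so their vectors $z$ are almost surely linearly independent. Hence the vector $\Xi$ of values $\langle w_J,z\rangle$, over the points other than the origin, has a density.

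In either instance, the confidence at the test point is $\Theta(\Xi+\gamma y)$, where $y$ is the vector of clean labels. Here $\Theta$ is a bounded measurable function that depends neither on $\gamma$ nor on the instance. By continuity of translation in $L^1$, $\E|\Theta(\Xi+\gamma y)-\Theta(\Xi)|\to0$ as $\gamma\to0$. Let $\bar c$ denote the confidence averaged over the test point. Dominated convergence and Jensen's inequality give
\[
\E\big[\one_E\,|\bar c_{\rm clean}-\bar c_{\rm noisy}|\big]\to0.
\]
The accuracy of $f$ is higher in the noisy instance by $\mu\rho(1-1/K)$. Since $p\geq2d/5$, this is at least $3\delta_n$. So for small $\gamma$, we have $\Gap_{\rm clean}-\Gap_{\rm noisy}\geq2\delta_n$ with probability at least $2/3$. One of the events $\{\Gap_{\rm clean}\geq\delta_n\}$ and $\{\Gap_{\rm noisy}\leq-\delta_n\}$ then has probability at least $1/3$. The same is true for some fixed choice of the $w_j$. This proves the dichotomy, and with it $R_n\geq\delta_n/3$.

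\vspace{3pt}
\noindent{\bf Upper bound:} We minimize disagreements with the noisy labels, as in \cite{angluin}. Let $\mathcal G(n)$ be the largest number of labelings of $n$ points by $\Hc_{d,m}$. The hidden layer has at most $(n+1)^{m(d+1)}$ activation patterns. For each pattern, the labels are determined by the signs of at most $nK^2$ quadratic polynomials in $W$ variables. These take at most $(CnK^2)^W$ sign vectors \cite[Chapter 8]{anthony}. So $\log\mathcal G(2n)\leq Cmd\log(nK)$.

Let $\hat h$ be a minimizer. Consider a labeling that differs from the truth at $b$ sample points. At each of them, the agreement of the truth with $\Yt$ minus that of this labeling lies in $[-1,1]$ and has mean at least $\lambda$. By Hoeffding's inequality, the labeling does as well as the truth with probability at most $e^{-b\lambda^2/2}$. So with probability at least $1-1/n$, the rule $\hat h$ differs from $h$ on at most $2\lambda^{-2}\log(n\mathcal G(n))$ sample points.

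The relative deviation bound \cite[Chapter 5]{anthony} states that, with probability at least $1-1/n$, every rule in the class has error at most twice its empirical error plus $C\log(n\mathcal G(2n))/n$. Applied to the clean labels, it bounds the expected error of $\hat h$ by $Cmd\log(nK)/(\lambda^2n)$. Finally, the confidence $c=\one\{f=\hat h\}$ satisfies $\CECE\leq\E|c(X)-\one\{Y=f(X)\}|\leq\Pro(\hat h(X)\neq Y)$.
\end{proof}

\end{document}
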